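# Projection Pursuit Learning: Exact Numbers of Directions for Harmonic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

How many hidden units does a projection pursuit network need to represent a harmonic polynomial when both its directions and its node functions are free? We show that for a homogeneous harmonic polynomial in three dimensions the number is half the dimension of the space spanned by its derivatives, rounded up. The only exceptions lie in an explicit thin family of odd degree, and they need at most one more unit. A generic harmonic of degree $n$ needs exactly $\lceil (n+1)^2/4\rceil$ units, and there is a closed formula for every standard spherical harmonic. In algebraic terms these numbers are real Waring ranks. They are quadratic in $n$, although the complex ranks are at most $2n$.

## 1 Introduction

A projection pursuit network with $N$ hidden units computes

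$$h(\mathbf x)=\sum_{j=1}^N g_j(\eta_j^T\mathbf x),\tag{1}$$

where the $\eta_j$ are real unit vectors and the $g_j$ are locally integrable. Throughout, $h$ is a nonzero real homogeneous harmonic polynomial of degree $n\ge1$. Let $N(h)$ be the least possible $N$ in (1). Let $D(h)$ be the dimension of the span of $h$ and all its partial derivatives.

Convolution with a smooth radial bump of integral one fixes $h$ and makes the node functions smooth. Taking Taylor terms of degree $n$ then turns (1) into

$$h(\mathbf x)=\sum_{j=1}^N c_j(\eta_j^T\mathbf x)^n.\tag{2}$$

So $N(h)$ is the real Waring rank of $h$.

Donoho and Johnstone (1989) contrasted radial and harmonic functions in the plane. Zhao and Atkeson carried the comparison to higher dimensions with random directions. They also represented a radial quartic in three variables with 9 directions and a harmonic quartic with 25. They stated that, at a fixed degree, a harmonic basis element needs more directions than a radial one under any integration scheme. Their counts come from particular quadrature rules, and we ask for the true minimum.

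In two variables $N(h)=n$ (Huang, Tang, Ye and Zhu, 2026), and binary biharmonic forms have also been classified (Huang, Liu and Tang, 2026). In three variables, real ranks are known for special families such as cubics (Banchi, 2015) and monomials with an exponent equal to one (Carlini, Kummer, Oneto and Ventura, 2017). Michałek, Moon, Sturmfels and Ventura (2017) studied general ternary forms of low degree. The bound of Blekherman and Teitler (2015) gives $N(h)\le n^2/3+O(n)$.

The closest work on ternary harmonics is that of Canino and Flavi (2025). They determined the shortest representations (2) with *complex* vectors satisfying $\eta^T\eta=0$, and these have at most $2n$ terms. Real directions raise two new problems:

- A lower bound that also holds over the complex numbers cannot exceed $2n$.
- The directions are solutions of polynomial systems, and about $n^2/4$ solutions must all be made real.

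Section 2 gives examples and Section 3 sets up the algebra. Section 4 gives the bound $N(h)\ge D(h)/2$. Sections 5 and 6 contain the matching constructions, which are the main work. Section 7 states the resulting theorems. Proofs are in the appendix.

## 2 Examples of Shortest Representations

**Example 1: a radial function.** The quartic $(x^2+y^2+z^2)^2$ needs exactly 6 directions, for instance the vertex axes of an icosahedron (Reznick, 1992).

**Example 2: a harmonic function.** The harmonic quartic of Zhao and Atkeson is

$$h=x^4-3x^2(y^2+z^2)+\tfrac38(y^2+z^2)^2.$$

Put $s_j=y\cos(2\pi j/3)+z\sin(2\pi j/3)$. Expansion shows that

$$h=\frac{25}{4}x^4+\frac1{36}\sum_{j=0}^2(x+2s_j)^4-\frac19\sum_{j=0}^2(2x+s_j)^4.$$

This uses 7 directions. Since $D(h)=1+3+5+3+1=13$, Section 4 shows that 6 are not enough.

## 3 Harmonic Polynomials and Binary Forms

Let $R=\mathbb R[x,y,z]$ and $q=x^2+y^2+z^2$. Define $h^\perp=\{f\in R: f(\partial)h=0\}$. Then $q\in h^\perp$ and $D(h)=\dim R/h^\perp$.

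We regard directions as points of the real projective plane, and use the same letter for a form and its zero curve. The apolarity lemma says that a finite set $X$ of directions supports (2) if and only if its ideal $I(X)$ is contained in $h^\perp$ (Iarrobino and Kanev, 1999, Lemma 1.15).

We use the classical passage to binary forms, as do Canino and Flavi. For $p=(u,v)\in\mathbb C^2$ put

$$\nu(p)=\big(u^2+v^2,\ \mathrm i(u^2-v^2),\ 2\mathrm iuv\big),\qquad \hat p=(\bar v,-\bar u),\qquad [p,p']=uv'-vu'.$$

The map $\nu$ parametrizes the conic $q=0$, and

$$\nu(\hat p)=\overline{\nu(p)},\qquad \nu(p)^T\nu(p')=2[p,p']^2.\tag{3}$$

Call $f\circ\nu$ the *trace* of a ternary form $f$. Taking traces identifies $\mathbb C[x,y,z]/(q)$ with the even part of $S=\mathbb C[u,v]$.

For a binary form $F$ put $F^*(p)=\overline{F(\hat p)}$, so that $F^{**}=(-1)^{\deg F}F$. The traces of real forms are exactly the forms with $F^*=F$. We call these *real*.

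The roots of a real $F$ come in pairs $p,\hat p$, and the line through $\nu(p)$ and $\nu(\hat p)$ is real. Hence $F$ is the trace of a unique product of real linear forms, its *Maxwell product*. This is Sylvester's theorem on Maxwell's poles (see Dennis, 2004).

Define a functional $\Lambda$ on $S_{2n}$ by $\Lambda(f\circ\nu)=f(\partial)h/n!$. Then (2) says that $\Lambda(f\circ\nu)=\sum_j c_jf(\eta_j)$ for every form $f$ of degree $n$. Let $K\subset S$ be the ideal with

$$K_s=\{Q\in S_s:\Lambda(QS_{2n-s})=0\},$$

where $K_s=S_s$ for $s>2n$. By Sylvester's structure theorem, $K$ is generated by two coprime forms of degrees $a\le b$, with $a+b=2n+2$ (Iarrobino and Kanev, 1999, Theorem 1.44).

**Lemma 1** *We have $D(h)=\lceil ab/2\rceil$, and one of the following holds.*

- **Even type:** *$a=2\alpha$, $b=2\beta$, and $K$ has real generators $F,G$. For any real forms $f,g$ with these traces, $h^\perp=(q,f,g)$. Here $D(h)/2=\alpha\beta$.*
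- **Odd type:** *$n=2m$, $a=b=2m+1$, and $K=(F,F^*)$ for every nonzero $F\in K_a$. Here $\lceil D(h)/2\rceil=m^2+m+1$.*

## 4 A Lower Bound in Any Dimension

**Lemma 2** *In any number of variables, $N(h)\ge D(h)/2$. If a set $X$ of exactly $D(h)/2$ directions supports (2), then $h^\perp=I(X)+(q)$, where $q=|\mathbf x|^2$.*

The proof adapts an argument of Ranestad and Schreyer (2011), who cut a representation with a form in $h^\perp$ that vanishes at none of its points. For real points the quadratic $q$ will do.

## 5 Using the Intersection of Two Curves as Directions

For the even type we need forms with traces $F$ and $G$ that meet in $\alpha\beta$ distinct real points. The two Maxwell products meet only in real points, but these points may coincide. Adding a multiple of $q$ preserves the trace and usually separates them.

**Lemma 3** *Let $f$ be a product of distinct real lines and smooth real conics, of total degree $\alpha$. Let $g=l_1\cdots l_\beta$ be a product of $\beta\ge2$ distinct real lines. Assume:*

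1. *each $l_j$ meets each factor of $f$ transversally and only in real points;*
2. *each $l_j$ that contains a singular point of $f$ meets some other $l_i$ at a point off $f$.*

*Then $f$ and $g+qE$ have at least $\alpha\beta$ distinct real common points for some real form $E$ of degree $\beta-2$.*

Lemma 3 covers every harmonic of even type outside the following family.

**Definition 1** *A harmonic $h$ is **exceptional** if $n=2k-1\ge3$ and, after a rotation, $h$ is odd in $z$ and $\pm\partial_zh(x,y,0)$ is a sum of the $(n-1)$th powers of $k$ pairwise independent real linear forms.*

An exceptional harmonic has a linear factor. The family has dimension at most $n+2$, while the harmonics of degree $n$ form a space of dimension $2n+1$.

**Lemma 4** *If $h$ has even type, then $N(h)\le\alpha\beta+1$. If in addition $h$ is not exceptional, then $N(h)\le\alpha\beta$.*

## 6 Using Directions on Great Circles

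The odd type includes the generic harmonic of even degree $n=2m$. We first write $h$ as a sum of $m+1$ planar harmonics.

Let $\xi_0,\dots,\xi_m\in\mathbb C^3$ each have orthonormal real and imaginary parts. They define great circles

$$\eta_i(\theta)=\tfrac12\big(e^{-\mathrm i\theta}\xi_i+e^{\mathrm i\theta}\bar\xi_i\big).$$

Let $l_i$ be a unit linear form vanishing on circle $i$, and put $L_i=\prod_{j\ne i}l_j$. Let $\theta_{ij}$ be the angle, modulo $\pi$, at which circle $i$ meets circle $j$.

**Lemma 5** *Let $h$ have odd type with $m\ge2$. There are $m+1$ distinct great circles, no three through one point, and complex numbers $\mu_i$ such that, up to a nonzero real factor,*

$$h(\mathbf x)=\operatorname{Re}\sum_{i=0}^m\frac{(\xi_i^T\mathbf x)^n}{\mu_iL_i(\xi_i)^2}.\tag{4}$$

*They can be chosen so that*

$$\sum_i\operatorname{Re}\mu_i=1,\qquad \operatorname{Re}\mu_0>1,\qquad \operatorname{Re}\mu_i\ne0\ \text{ for all }i,\tag{5}$$

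$$\operatorname{Im}\mu_i+\operatorname{Re}\mu_i\,\cot(\theta_{ij}-\theta_{ik})\ne0\quad\text{for distinct }i,j,k.\tag{6}$$

Each term of (4) alone needs $2m$ directions. About half of them can be placed at the crossings of the circles, where their weights cancel in pairs. The others are the zeros of

$$\varphi_i(\theta)=\operatorname{Im}\mu_i+\sum_{j\ne i}t_{ij}\cot(\theta-\theta_{ij})+\delta_{i0}\cot(\theta-\theta_*).\tag{7}$$

Here $\delta_{i0}$ is the Kronecker delta, $\theta_*$ is an extra angle on circle 0, and the real numbers $t_{ij}$ form a flow:

$$t_{ij}=-t_{ji},\qquad \sum_{j\ne i}t_{ij}=\operatorname{Re}\mu_i-\delta_{i0}.\tag{8}$$

If the flow runs directly from sources to sinks, each $\varphi_i$ is monotone between its poles, which forces its zeros to be real. On circle 0 this requires the inequality $\operatorname{Re}\mu_0>1$.

**Lemma 6** *If $h$ has odd type, then $N(h)\le m^2+m+1$.*

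## 7 The Number of Directions

**Theorem 1** *Let $h$ be a nonzero real homogeneous harmonic polynomial of degree $n\ge1$ in three variables. If $h$ is not exceptional, then*

$$N(h)=\lceil D(h)/2\rceil.\tag{9}$$

*In particular, (9) holds whenever $n$ is even or $h$ has no linear factor, and a generic $h$ has $N(h)=\lceil(n+1)^2/4\rceil$. If $h$ is exceptional, then $N(h)$ is $D(h)/2$ or $D(h)/2+1$, and both cases occur.*

Now consider the standard harmonic basis elements

$$Y_{nj}=r^nP_n^j(\cos\vartheta)\cos j\phi,\qquad 0\le j\le n.$$

The elements with $\sin j\phi$ are rotations of these.

**Theorem 2** *Let $n\ge2$. Then*

$$N(Y_{n0})=\left\lfloor\frac{(n+1)^2}4\right\rfloor+1,\qquad N(Y_{nj})=\frac{(n+1)^2-\delta^2}{4}\quad(1\le j\le n),$$

*where $\delta$ is the distance from $n+1$ to the nearest multiple of $2j$.*

The first values are:

| $n$ | $j=0$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
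|---|---|---|---|---|---|---|---|---|
| 2 | 3 | 2 | 2 | | | | | |
| 3 | 5 | 4 | 4 | 3 | | | | |
| 4 | 7 | 6 | 6 | 6 | 4 | | | |
| 5 | 10 | 9 | 8 | 9 | 8 | 5 | | |
| 6 | 13 | 12 | 12 | 12 | 12 | 10 | 6 | |
| 7 | 17 | 16 | 16 | 15 | 16 | 15 | 12 | 7 |

Since $ab\le(n+1)^2$, no harmonic of degree $n$ needs more directions than the zonal harmonic $Y_{n0}$. The zonal numbers coincide with those that De Paris (2016) suggested for the largest complex rank of an arbitrary ternary form.

We can now compare with the radial function $r^n$, where $n=2m$. It needs at least $\binom{m+2}2$ directions (Reznick, 1992). It needs at most $m^2+m+1$, by the antipodal product rule with $m+2$ Lobatto latitudes and $2m+2$ longitudes. So a generic or zonal harmonic is never cheaper than the radial function.

The statement of Zhao and Atkeson does not hold for the whole basis, however. For $j>n/2$, Theorem 2 gives $N(Y_{nj})=j(n+1-j)$. For large $n$ this is below the radial lower bound whenever $j>0.854\,n$.

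## 8 Conclusion

In three dimensions, the size of the smallest exact network for a homogeneous harmonic polynomial is given by a count of derivatives. By a linear change of variables, the same holds for solutions of any homogeneous second order elliptic equation with constant real coefficients.

Inside the exceptional family we have settled the zonal harmonics, but in general we have determined $N(h)$ only to within one. Formula (9) also fails in every dimension $d\ge4$, since a nondegenerate harmonic quadratic has $N=d$ and $D=d+2$.

## 9 Appendix

### Proof of Lemma 1

A form $f$ of degree $s\le n$ annihilates $h$ if and only if all its multiples of degree $n$ do. This is equivalent to $f\circ\nu\in K$. So $D(h)$ is the dimension of the even part of $S/K$. The Hilbert series of $S/K$ is

$$H(t)=(1+t+\dots+t^{a-1})(1+t+\dots+t^{b-1}).$$

Since $a\equiv b\pmod2$, we get $D(h)=(H(1)+H(-1))/2=\lceil ab/2\rceil$.

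Because $h$ is real, $K^*=K$. In even degree $*$ is an antilinear involution, so $K_s$ is spanned by real forms. This gives the even type.

In odd degree, $F^*=cF$ would give $-F=F^{**}=|c|^2F$. So $F$ and $F^*$ are independent whenever $F\ne0$. If $a$ is odd, it follows that $\dim K_a\ge2$. Hence $a=b$ and $K=(F,F^*)$. ∎

### Proof of Lemma 2

Let $X$ support (2), and put $H_s=\dim(R/I(X))_s$. Then $H_s=|X|$ for large $s$. As $q$ vanishes at no point of $X$, multiplication by $q$ is injective on $R/I(X)$. Therefore

$$\dim R/(I(X)+(q))=\sum_{s\ge0}(H_s-H_{s-2})=2|X|.$$

Both claims follow from $I(X)+(q)\subset h^\perp$. ∎

### Proof of Lemma 3

*Interpolation.* Let $s_P$ be the number of lines of $g$ through a point $P$. We claim that the Taylor coefficients of order at most $s_P-2$ of a form of degree $\beta-2$ can be prescribed at all singular points $P$ of $g$ simultaneously.

There are $\sum_P\binom{s_P}2=\binom\beta2$ conditions, which is the dimension of the space of such forms. A form with zero data has $\sum_{P\in l_j}(s_P-1)=\beta-1$ zeros on each $l_j$, counted with multiplicity. It is then divisible by all $\beta$ lines, so it vanishes. This proves the claim.

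*Local models.* Put $E'=\sum t_{ij}\,g/(l_il_j)$, summed over the unordered pairs of lines that meet off $f$.

Fix a common point $P$ of $f$ and $g$. Represent it by a unit vector, write $s=s_P$, and use the chart $P+\mathbf y$ with $\mathbf y\perp P$. Let $g_P$ be the product of the lines of $g$ that miss $P$.

In each pair occurring in $E'$, at most one line passes through $P$. Hence $qE'/g_P$ has no Taylor terms of degree below $s-1$. Its part of degree $s-1$ equals that of

$$\prod_{j:\,l_j(P)=0}\big(l_j(\mathbf y)+c_j\big),\qquad c_j=\sum_i \frac{t_{ij}}{l_i(P)},\tag{10}$$

where $i$ runs over the lines meeting $l_j$ off $f$.

Suppose $P$ is singular on $f$. By assumption 2, the $c_j$ are nonzero linear functions of disjoint sets of the variables $t_{ij}$. Fix generic real $t_{ij}$. Then, at every such $P$, the polynomial (10) has $s$ distinct nonzero real roots on the tangent line of each branch of $f$. Let $\Pi_P$ be (10).

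If $P$ is smooth on $f$, obtain $\Pi_P$ by changing the terms of (10) of degree at most $s-2$, so that it has $s$ distinct real roots on the tangent line. This is possible because the two leading coefficients fix only the sum of the roots.

*Perturbation.* Let $\Pi_{P,r}$ be the part of $\Pi_P$ of degree $r$. Interpolation gives a real form $E''_\epsilon=O(\epsilon^2)$ such that, at each common point $P$, the Taylor polynomial of $qE''_\epsilon/g_P$ of order $s-2$ is $\sum_{r\le s-2}\epsilon^{s-r}\Pi_{P,r}$. Put $g_\epsilon=g+q(\epsilon E'+E''_\epsilon)$. Then

$$\epsilon^{-s}(g_\epsilon/g_P)(P+\epsilon\mathbf y)\longrightarrow\Pi_P(\mathbf y)$$

uniformly on compact sets as $\epsilon\to0$.

By sign changes, for small $\epsilon$ the form $g_\epsilon$ has $s$ distinct real zeros near $P$ on each branch of $f$. When $P$ is singular on $f$, these differ from $P$, so different branches give different points. By assumption 1 the total is $\alpha\beta$. ∎

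### Proof of Lemma 4

Forms with coprime traces have no common factor. Suppose two such forms in $h^\perp$, of degrees $\alpha$ and $\beta$, share a set $X$ of $\alpha\beta$ real points. By Bézout's theorem they meet transversally and only in $X$. By Max Noether's theorem they generate $I(X)$. Hence $N(h)\le\alpha\beta$.

**Step 1: $\alpha<\beta$.** We may replace $G$ by $G+FW$, with $W$ real of degree $b-a$. For $W$ coprime to $G$, all but finitely many forms $G+tFW$ are squarefree. So assume that $G$ is squarefree.

For small $W$, a root $\zeta$ of $G$ moves by $-F(\zeta)W(\zeta)/G'(\zeta)$ to first order, in an affine coordinate. The value $W(\zeta)$ ranges over all of $\mathbb C$, because the real and imaginary parts of $\nu(p)$ are independent. So each line of the Maxwell product depends submersively on $W$. We may therefore assume that the Maxwell product $g$ of $G$ avoids every intersection of two distinct lines of the Maxwell product of $F$.

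In the latter product, replace each maximal power $l^s$ by

$$l^{\,s\bmod2}\prod_{r=1}^{\lfloor s/2\rfloor}(l^2-\epsilon_rq).$$

The resulting form $f$ still has trace $F$. For small $\epsilon_r>0$, each conic meets each line of $g$ in two distinct real points. Choose the conics one at a time, each distinct from the previous ones and avoiding the finitely many points where $g$ meets the linear factors or the previous conics. Then $g$ contains no singular point of $f$, and Lemma 3 applies.

**Step 2: $\alpha=\beta=k$.** The case $k=1$ is immediate, so let $k\ge2$. For real $t$, let $f_t$ be the Maxwell product of $G-tF$. All but finitely many $f_t$ are squarefree, and each real line divides at most one $f_t$.

Call a real point $P$ a *center* if it lies on infinitely many $f_t$. Real lines correspond to antipodal pairs $\{p,\hat p\}$ on the Riemann sphere, and the lines through $P$ form a great circle. The function $\operatorname{Im}(G\bar F)/|p|^{4k}$ is a nonzero real polynomial on this sphere. If $P$ is a center, the function has infinitely many zeros on that circle, so it vanishes on the whole circle. Hence there are only finitely many centers.

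A squarefree $f_t$ has finitely many singular points. Each one that is not a center lies on finitely many $f_{t'}$. By Fubini's theorem, almost every pair $(t,t')$ therefore has these properties:

- $f_t$ and $f_{t'}$ are squarefree and coprime;
- no line of either contains two centers;
- every common point that is singular on either curve is a center.

Take such a pair as $(f,g)$. Suppose a line $l$ of $g$ contains a singular point $P$ of $f$. Then $P$ is a center. If another line $l'$ of $g$ misses $P$, then $l\cap l'$ is singular on $g$ and is not a center, so it lies off $f$.

Thus Lemma 3 applies unless all lines of $g$ pass through a center lying on $f$. If it also fails with the roles exchanged, then all lines of $f$ pass through a center. This is the same center, since some line of $f$ contains both.

We are finished unless $f_t$ and $f_{t'}$ have a common vertex for almost every $(t,t')$. Assume that they do. By fixing $t$, we see that almost all $f_{t'}$ have the same vertex, which we rotate to $(0,0,1)$.

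A form in $x,y$ alone is determined by its trace. So $h^\perp=(q,f,g)$ with $f,g$ coprime forms in $x,y$. By continuity, every nonzero real combination of $f$ and $g$ has only real roots. We may take $f$ squarefree.

**Step 3: this $h$ is exceptional.** The ideal $(f,g)$ contains all forms in $x,y$ of degree $2k-1=n$, so $h(x,y,0)=0$. A harmonic polynomial is determined by its value and normal derivative on a plane. Hence $h$ is odd in $z$, and $h_1=\partial_zh(x,y,0)$ is nonzero.

Rotate about the $z$ axis so that the roots of $f$ are $(s_i,1)$, and dehomogenize $f$ and $g$. Since $f(\partial)h_1=0$, we have

$$h_1=\sum_{i=1}^k\rho_i(s_ix+y)^{2k-2}.$$

The equation $g(\partial)h_1=0$ reads $\sum_i\rho_ig(s_i)s_i^j=0$ for $0\le j\le k-2$. Thus $\rho_i=c/(g(s_i)f'(s_i))$ for a constant $c\neq 0$.

The function $g/f$ takes no real value in the upper half plane, so its imaginary part has constant sign there. Its residues $g(s_i)/f'(s_i)$ therefore share one sign, and so do the $\rho_i$.

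**Step 4: $k^2+1$ directions suffice for this $h$.** Write the points of the $i$th line of $f$ as $r\mathbf v_i+(0,0,z)$, with $\mathbf v_i$ a horizontal unit vector. Factor $f=l_1\tilde f$, where $l_1$ is the first line.

By interpolation at $k-1$ points and a small perturbation, choose a real form $E(x,y)$ of degree $k-2$ with

$$-1<E(\mathbf v_i)/g(\mathbf v_i)<0\quad(i\ge2),\qquad E(\mathbf v_1)\notin\{0,-g(\mathbf v_1)\}.$$

On line $i$,

$$g+qE=r^{k-2}\big[(g(\mathbf v_i)+E(\mathbf v_i))r^2+E(\mathbf v_i)z^2\big].$$

For $i\ge2$ the bracket has two simple real roots away from the vertex. On line 1 we use instead

$$\tilde g=(z+\lambda\mathbf v_1^T\mathbf x)(g+qE)+\tau q\tilde f.$$

There it equals

$$r^{k-2}\big[E(\mathbf v_1)z^3+Arz^2+(g(\mathbf v_1)+E(\mathbf v_1))r^2z+Br^3\big].$$

Since $g(\mathbf v_1)\tilde f(\mathbf v_1)\ne0$, we can prescribe $A$ and $B$ by choosing $\lambda$ and $\tau$. With $B=0$ and $A$ large, the bracket has three simple real roots away from the vertex.

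It remains to split the root at the vertex. Write $E=c\prod E_j$, with each $E_j$ linear or positive definite quadratic. In both $g+qE$ and $\tilde g$, replace $E$ by

$$E^\epsilon=c\prod_j\big(E_j-(\epsilon\gamma_jz)^{\deg E_j}\big),$$

with generic real $\gamma_j$. Put $z=1$ and $r=\epsilon\rho$, and divide by $\epsilon^{k-2}$. On line $i$, both forms then converge to

$$c\prod_j\big(E_j(\rho\mathbf v_i)-\gamma_j^{\deg E_j}\big),$$

which has $k-2$ distinct nonzero real roots.

So for small $\epsilon$, the form $g+qE^\epsilon$ has $k$ distinct real zeros on each of the lines $2,\dots,k$, and $\tilde g$ has $k+1$ on line 1. None is the vertex. Let $X$ consist of these $k^2+1$ points.

Restriction to line 1 shows that every form in $I(X)$ can be written $A_1\tilde g+A_2l_1$. The form $\tilde g$ also vanishes at the other $k(k-1)$ points, so $A_2$ vanishes there. Hence $A_2\in(\tilde f,\,g+qE^\epsilon)$. It follows that $I(X)\subset(q,f,g)=h^\perp$. ∎

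### Proof of Lemma 5

**Step 1: general position.** Let $G\in K_{2m+2}$ be squarefree, and choose a representative $p$ of each root. By apolarity there are unique weights with $\Lambda(Q)=\sum_pc_pQ(p)$. Let $\dot G(p)$ be the value at $p$ of the form $G/[p,\cdot\,]$. Then

$$\omega(p)=c_p\dot G(p)^2$$

does not depend on the representative. For six distinct roots $s_1,\dots,s_6$ put

$$\rho_r=\frac{[s_1,s_r]}{[s_2,s_r]}\quad(3\le r\le6),\qquad \chi=\frac{\rho_3\rho_4}{\rho_5\rho_6}.$$

We claim that for $G$ outside a proper algebraic subset, every ordered choice of six roots satisfies

$$\omega(s_1)\ne0,\qquad\omega(s_1)+\omega(s_2)\ne0,\qquad\chi\ne1,\qquad\omega(s_1)\chi+\omega(s_2)\ne0.\tag{11}$$

The basis $uF,vF,uF^*,vF^*$ of $K_{2m+2}$ embeds $\mathbb P^1$ as a nondegenerate curve in $\mathbb P^3$. For an irreducible nondegenerate complex projective curve, the monodromy group of the transversal hyperplane sections is the full symmetric group (Arbarello, Cornalba, Griffiths and Harris, 1985, Chapter III, §1). So the variety of tuples $(G;s_1,\dots,s_6)$ is irreducible. It suffices to show that none of the four conditions fails identically on it.

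Identical failure of the first condition would give $\Lambda=0$. So would identical failure of the second, applied to the three pairs among three roots. Identical failure of the third or fourth would make $\chi$ symmetric in $s_3,\dots,s_6$. That would give $\rho_3^2=\rho_4^2=\rho_5^2$, which is impossible for three distinct numbers.

This proves the claim. Since $K_{2m+2}$ is the complexification of its real part, (11) also holds for generic real $G$.

**Step 2: the choice of $G$.** The pencil $K_{2m+1}$ defines a rational map of degree greater than one. So it has a member $F_0^*$ with a multiple root. Let $U$ be a linear form vanishing at that root, and put $V=U^*$. The real-linear map

$$F\longmapsto G=UF+VF^*$$

sends $K_{2m+1}$ to the real part of $K_{2m+2}$. It is injective because $F$ and $F^*$ are coprime, and hence bijective by dimension.

Dehomogenize by $U=\zeta$ and $V=1$. For generic $F$, the polynomial $G=\zeta F+F^*$ is squarefree of degree $2m+2$, with the same leading coefficient as $F$. Consider the nonzero functional

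$$Q\longmapsto\sum_{G(\zeta)=0}\frac{Q(\zeta)}{F(\zeta)G'(\zeta)},\qquad Q\in S_{4m}.$$

At the roots of $G$ we have $F^*=-\zeta F$, and $\sum\zeta^j/G'(\zeta)=0$ for $j\le2m$. So the functional kills $FS_{2m-1}+F^*S_{2m-1}=\ker\Lambda$, and is a multiple of $\Lambda$. Therefore

$$\frac1{\omega}=C\kappa,\qquad\kappa(\zeta)=\frac{F(\zeta)}{G'(\zeta)},\qquad\sum_{G(\zeta)=0}\kappa(\zeta)=1,$$

for a constant $C\ne0$. The last equality follows by comparing leading coefficients.

For $F=F_0$, the point $\zeta=0$ is a simple root of $G$ with $\kappa=1$. Choose a generic $F$ close to $F_0$. Then (11) holds and some root $p_0$ has $\operatorname{Re}\kappa>1/2$. (The number $\kappa$ is the holomorphic fixed point index of $-F^*/F$, and we have made one fixed point attracting; compare Milnor, 2006.)

**Step 3: translation to circles.** Represent the roots by unit vectors $p_0,\hat p_0,\dots,p_m,\hat p_m$, and put $\xi_i=\nu(p_i)$. By (3), the real and imaginary parts of $\xi_i$ are orthonormal. Reality of $\Lambda$ gives $c_{\hat p_i}=\bar c_{p_i}$, so

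$$h=2\operatorname{Re}\sum_i c_{p_i}(\xi_i^T\mathbf x)^n.$$

Since $q(\nu(p))=0$, equation (3) also gives

$$l_i(\nu(p))^2=-(\xi_i^T\nu(p))(\bar\xi_i^T\nu(p))=-4[p_i,p]^2[\hat p_i,p]^2.$$

Write $G=\gamma\prod_j (l_j\circ\nu)$ with $\gamma$ real. Then $\dot G(p_i)^2=-4\gamma^2L_i(\xi_i)^2$, and the value at $\hat p_i$ is its conjugate. Thus $\omega(\hat p_i)=\overline{\omega(p_i)}$, and $C=\sum1/\omega$ is real.

Put $\mu_i=2\kappa(p_i)$. This gives (4) and the first two parts of (5). The third part follows from the second condition in (11).

Finally take $(s_1,\dots,s_6)=(p_i,\hat p_i,p_j,\hat p_j,p_k,\hat p_k)$. The equation $l_j(\eta_i(\theta_{ij}))=0$ gives

$$e^{2\mathrm i\theta_{ij}}=-l_j(\xi_i)/l_j(\bar\xi_i)=-\rho_3\rho_4.$$

Hence $\chi=e^{2\mathrm i(\theta_{ij}-\theta_{ik})}$. The third condition in (11) says that the three circles have no common point. The fourth says $\bar\mu_i\chi+\mu_i\ne0$, which is (6). ∎

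### Proof of Lemma 6

For $m=1$, diagonalize the quadratic form $h$. For $m\ge2$, use Lemma 5 and scale $h$ so that (4) holds.

**Step 1: the flow.** The numbers $\sigma_i=\operatorname{Re}\mu_i-\delta_{i0}$ are nonzero and sum to zero. Call $i$ a *source* if $\sigma_i>0$ and a *sink* otherwise. By (5), the index 0 is a source.

Consider flows (8) with $t_{ij}>0$ from each source to each sink, and $t_{ij}=0$ within each class. Such flows exist: take $t_{ij}$ proportional to $\sigma_i|\sigma_j|$. Let $\theta_*$ differ from every $\theta_{0j}$.

All nonzero cotangent coefficients in $\varphi_i$ now have the same sign. So $\varphi_i$ has exactly one zero between consecutive poles, modulo $\pi$.

We can arrange that $\varphi_i(\theta_{ij})\ne0$ whenever $i\neq j$ are in the same class. There are three cases.

- If $i=0$, the value varies with $\theta_*$.
- If the opposite class has two members $k,k'$, increase $t_{ik},t_{jk'}$ and decrease $t_{ik'},t_{jk}$ by the same small amount. This changes the value, since $\theta_{ik}\ne\theta_{ik'}$.
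- Otherwise the value is nonzero by (6).

A generic choice therefore works for all such pairs at once.

Let $T_i=\varphi_i\prod_{j\ne i}\sin(\theta-\theta_{ij})$, with an extra factor $\sin(\theta-\theta_*)$ when $i=0$. This is a form of degree $m+\delta_{i0}$ in $\cos\theta$ and $\sin\theta$. It has $m+\delta_{i0}$ distinct real roots, namely the zeros of $\varphi_i$ and the $\theta_{ij}$ with $t_{ij}=0$.

This property survives small changes of the flow. Add small circulations around triangles so that every $t_{ij}$ is nonzero. Now $\varphi_i$ has a pole at every $\theta_{ij}$. It has exactly $m+\delta_{i0}$ complex zeros modulo $\pi$, all real and simple.

**Step 2: residues.** For a real ternary form $f$ of degree $2m$, put

$$\Psi_i(\theta)=\frac{f(\eta_i(\theta))}{\varphi_i(\theta)L_i(\eta_i(\theta))^2},\qquad Z_i=\frac{f(\xi_i)}{\mu_iL_i(\xi_i)^2}.$$

The function $\Psi_i$ is meromorphic with period $\pi$. As $\operatorname{Im}\theta\to+\infty$, each cotangent tends to $-\mathrm i$. By (8), $\varphi_i\to-\mathrm i\mu_i$, so $\Psi_i\to\mathrm iZ_i$. The limit as $\operatorname{Im}\theta\to-\infty$ is the conjugate. Hence the residues of $\Psi_i$ in a period strip sum to $-\operatorname{Re}Z_i$. By (4),

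$$\Lambda(f\circ\nu)=-\sum_i\sum\operatorname{Res}\Psi_i.$$

Let circles $i$ and $j$ cross at $\pm\eta_{ij}$ with angle $\gamma_{ij}$. Then $l_j(\eta_i(\theta))^2=\sin^2\gamma_{ij}\,\sin^2(\theta-\theta_{ij})$. So the residue of $\Psi_i$ at $\theta_{ij}$ is

$$\frac{f(\eta_{ij})}{t_{ij}\,\sin^2\gamma_{ij}\prod_{k\ne i,j}l_k(\eta_{ij})^2}.$$

It cancels the residue of $\Psi_j$ at $\theta_{ji}$, because $t_{ji}=-t_{ij}$.

The remaining poles are the zeros of the $\varphi_i$, of which there are $m(m+1)+1$. Each contributes $f(\eta_i(\theta))$ times a real number that does not depend on $f$. This is a representation (2). ∎

### Proof of Theorem 2

Since $(x+\mathrm iy)\circ\nu=2v^2$ and $(x-\mathrm iy)\circ\nu=2u^2$, the monomial $u^{n-s}v^{n+s}$ has angular frequency $s$ about the $z$ axis. So for $h=Y_{nj}$, the functional $\Lambda$ is nonzero exactly on the monomials with $s=\pm j$.

**The case $j\ge1$.** In suitably ordered monomial bases, the pairing $(Q,Q')\mapsto\Lambda(QQ')$ on $S_n$ has nonzero entries exactly where the row and column indices differ by $j$.

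Split the indices $0,\dots,n$ into residue classes modulo $j$. Each block is tridiagonal, with zero diagonal and nonzero adjacent entries. Its kernel has dimension one if its size is odd, and zero otherwise.

Write $n+1=2js+r$ with $0\le r<2j$. The number of odd blocks is $\min(r,2j-r)=\delta$. On the other hand, the kernel is $K_n$, which has dimension $n+1-a$. So $a=n+1-\delta$ and $b=n+1+\delta$, and both are even.

An exceptional harmonic vanishes on a great circle along which its gradient has no zero. The zero set of $Y_{nj}$ on the sphere consists of $j$ great circles through the poles and $n-j$ parallels. Every great circle among these crosses another of them, and the gradient vanishes at the crossing. So $Y_{nj}$ is not exceptional, and Lemmas 1, 2 and 4 give $N=ab/4$.

**The case $j=0$.** Here $K=(u^{n+1},v^{n+1})$. For even $n$, Lemmas 1, 2 and 6 give the result. For $n=2k-1\ge3$, Lemmas 1, 2 and 4 give $k^2\le N\le k^2+1$.

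Suppose that a set $X$ of $k^2$ directions supports (2), and put $w=x+\mathrm iy$. By Lemma 2, $w^k$ lies in the complexification of $I(X)+(q)$. So on the $2k^2$ unit vectors $\pm X$ we have

$$w^k=E,\qquad\bar w^k=\bar E,\qquad z^2=1-w\bar w,$$

where $E$ is a complex form of degree $k-2$. These rules reduce any polynomial, without raising its degree, to a combination of the monomials

$$w^r\bar w^sz^e,\qquad0\le r,s<k,\quad e\in\{0,1\}.$$

There are $2k^2$ of these, so they form a basis of the functions on $\pm X$.

We claim that multiplication by $w\bar w$ has zero diagonal in this basis. If $r,s<k-1$, the product is a different basis element. If $r=k-1$, the product equals $E\bar w^{s+1}z^e$, which has the same degree as the original monomial. After reduction, every term of that degree is still divisible by $\bar w^{s+1}$, so the original monomial does not occur. The case $s=k-1$ is symmetric.

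The eigenvalues of this operator therefore sum to zero:

$$\sum_{\pm X}|w|^2=0.$$

Every direction in $X$ is then the $z$ axis, which contradicts $|X|=k^2\ge4$. So $N=k^2+1$. ∎

### Proof of Theorem 1

Formula (9) and the two bounds for exceptional $h$ follow from Lemmas 1, 2, 4 and 6.

The condition $a=b=n+1$ says that the pairing on $S_n$ is nondegenerate. It holds for $Y_{n0}$, and hence for generic $h$. A generic $h$ is not exceptional, by the dimension count in Section 5. So it has $N(h)=\lceil(n+1)^2/4\rceil$.

By Theorem 2, the zonal harmonics of odd degree $n\ge3$ have $N=D/2+1$. It remains to find an exceptional harmonic with $N=D/2$. For small $\lambda>0$ take

$$f=x(y^2-x^2)+\lambda x^3,\qquad g=y(y^2-x^2).$$

By Macaulay duality, the complete intersection $(q,f,g)$ equals $h^\perp$ for a real harmonic quintic $h$ with $D(h)=18$. The roots of $f$ and $g$ interlace, so all their real combinations are real rooted. Step 3 of the proof of Lemma 4 shows that $h$ is exceptional.

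The system

$$y(y^2-x^2+1)=0,\qquad x(y^2-x^2+1)+\lambda(x^3-28x+48)=0$$

has nine simple real solutions. Three lie on $y=0$, and two lie over each of $x=2,4,-6$. Now consider the forms

$$g+\epsilon^2yq,\qquad f+\big((1-28\lambda)\epsilon^2x+48\lambda\epsilon^3z\big)q$$

in $h^\perp$. Evaluated at $(\epsilon x,\epsilon y,1)$ and divided by $\epsilon^3$, they converge to this system. For small $\epsilon$ they therefore have nine distinct real common points, and $N(h)=9$. ∎

## 10 References

Arbarello, E., Cornalba, M., Griffiths, P. A. and Harris, J. (1985) *Geometry of Algebraic Curves, Volume I.* Springer, New York.

Banchi, M. (2015) "Rank and Border Rank of Real Ternary Cubics". arXiv:1409.8447.

Blekherman, G. and Teitler, Z. (2015) "On Maximum, Typical and Generic Ranks". *Mathematische Annalen*, 362: 1021-1031.

Canino, S. and Flavi, C. (2025) "Isotropic Rank of Harmonic Polynomials". arXiv:2512.05195.

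Carlini, E., Kummer, M., Oneto, A. and Ventura, E. (2017) "On the Real Rank of Monomials". *Mathematische Zeitschrift*, 286: 571-577.

Dennis, M. R. (2004) "Canonical Representation of Spherical Functions: Sylvester's Theorem, Maxwell's Multipoles and Majorana's Sphere". arXiv:math-ph/0408046.

De Paris, A. (2016) "The Asymptotic Leading Term for Maximum Rank of Ternary Forms of a Given Degree". arXiv:1510.08048.

Donoho, D. L. and Johnstone, I. M. (1989) "Projection-Based Approximation and a Duality with Kernel Methods". *The Annals of Statistics*, 17: 58-106.

Huang, H.-L., Liu, Y. and Tang, Y. (2026) "On the Real Waring Rank of a Biharmonic Form". arXiv:2610.17565.

Huang, H.-L., Tang, Y., Ye, Y. and Zhu, R. (2026) "The Waring Problem of Harmonic Polynomials". arXiv:2601.03560.

Iarrobino, A. and Kanev, V. (1999) *Power Sums, Gorenstein Algebras, and Determinantal Loci.* Lecture Notes in Mathematics, no. 1721.

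Michałek, M., Moon, H., Sturmfels, B. and Ventura, E. (2017) "Real Rank Geometry of Ternary Forms". arXiv:1601.06574.

Milnor, J. (2006) *Dynamics in One Complex Variable*, third edition. Princeton University Press.

Ranestad, K. and Schreyer, F.-O. (2011) "On the Rank of a Symmetric Form". *Journal of Algebra*, 346: 340-342.

Reznick, B. (1992) *Sums of Even Powers of Real Linear Forms.* Memoirs of the American Mathematical Society, no. 463.

Zhao, Y. and Atkeson, C. G. "Projection Pursuit Learning: Approximation Properties". MIT Artificial Intelligence Laboratory.
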